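# A SHORT PROOF OF GLOBAL CONVERGENCE OF THE AUGMENTED LAGRANGIAN METHOD FOR PROBLEMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov, Solodov, and Uskov analyzed the safeguarded augmented Lagrangian method applied to a continuously differentiable mathematical program with complementarity constraints (MPCC), with complementarity written as one inner-product inequality. They proved that every feasible accumulation point satisfying the MPCC-linear independence constraint qualification is C-stationary. Such a point is strongly stationary if the multiplier of the inner-product constraint is bounded along a subsequence converging to it. We give a short, self-contained proof of this theorem. Both assertions follow from one argument, based on the monotonicity of the multiplier update. Linear independence enters only at the end, to exclude a zero multiplier of the objective function.

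**Key words.** Augmented Lagrangian, complementarity constraints, C-stationarity, strong stationarity, Fritz John conditions.

**AMS subject classifications.** 90C30, 90C33, 65K05.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $G,H:\mathbb R^n\to\mathbb R^s$ be continuously differentiable. This note concerns the mathematical program with complementarity constraints (MPCC)

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & G(x)\ge0,\quad H(x)\ge0,\quad \langle G(x),H(x)\rangle\le0,
\end{array}\tag{1.1}
$$

and its solution by the safeguarded augmented Lagrangian method of [1], with all the constraints penalized. Since the Mangasarian–Fromovitz constraint qualification fails throughout the feasible set of (1.1), the multipliers generated by the method can diverge. Nevertheless, Izmailov, Solodov, and Uskov [8, Theorem 3.2] proved that feasible accumulation points satisfying the MPCC-linear independence constraint qualification (MPCC-LICQ) are C-stationary. Such a point is strongly stationary if the multiplier of the last constraint is bounded along a subsequence converging to it. Their Examples 3.1 and 3.2 show that, without this boundedness, even M-stationarity can fail.

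The difficult case is that of a divergent multiplier. The argument in [8] for this case occupies several pages. It extracts nested subsequences according to the active branches of the multiplier update, determines the asymptotics of several ratios of multipliers and penalty parameters, and then examines the resulting cases.

Later work has mostly addressed other hypotheses or other methods. Andreani, Secchin, and Silva [5] weakened MPCC-LICQ in the case of bounded multipliers. For unbounded multipliers they retained MPCC-LICQ and studied M-stationarity for a second-order method. Andreani, Haeser, Secchin, and Silva [3] introduced sequential optimality conditions for MPCC and used them to extend the convergence theory of several algorithms. The methods in [2, 6, 7, 9] keep the complementarity constraints in the subproblems, so their analysis does not apply to the iterates considered here.

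We prove the theorem of [8] in full by a short argument which, to the best of our knowledge, is new. Let $\mu_0$ be the multiplier of the last constraint in (1.1), and consider the products $\mu_0G_i(x)H_i(x)$ along the iterates. Up to a negligible error, each product is nonpositive while their sum is nonnegative. Hence every product is negligible. This one estimate gives both weak stationarity and the sign condition of C-stationarity.

Several ingredients are borrowed. The multiplier estimates (2.4) and the reduction to $G(\bar x)=0$ are those of [8]. Lemma 2.1 is standard in substance; see [1] and [8, (2.8)]. Normalizing the multipliers is the classical Fritz John device, and Fritz John conditions for MPCC appear in [10]. Products of multipliers and constraint values are central to the complementary approximate KKT condition of Andreani, Martínez, and Svaiter [4]. No result from these works is assumed in the proof.

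Section 2 states the method and two elementary properties of its multipliers. Section 3 contains the theorem, its proof, and some extensions.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. The operations max and min act on vectors componentwise. The $i$th component of a vector such as $\mu_G$ is written $\mu_{G,i}$.

## 2. The method and its multipliers

Write the constraints of (1.1) as $g(x)\le0$, where $g=(-G,-H,\langle G,H\rangle)$, and partition multipliers accordingly as $\mu=(\mu_G,\mu_H,\mu_0)\in\mathbb R^s\times\mathbb R^s\times\mathbb R$. For $c>0$, set

$$
L_c(x,\mu)=f(x)+\frac1{2c}\|\max\{0,\mu+cg(x)\}\|^2 .
$$

The following is [8, Algorithm 2.1], specialized to (1.1).

**ALGORITHM 2.1.** Fix $\bar\mu_{\max}\ge0$, $c_0>0$, $\theta\in[0,1)$, and $\rho>1$. For $k=0,1,\dots$, do the following.

1. Take any $\bar\mu^k\in[0,\bar\mu_{\max}]^{2s+1}$, and find a stationary point $x^{k+1}$ of $L_{c_k}(\cdot,\bar\mu^k)$.
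2. Put
$$
\mu^{k+1}=\max\{0,\bar\mu^k+c_kg(x^{k+1})\},\qquad \tau^{k+1}=\min\{\mu^{k+1},-g(x^{k+1})\}.\tag{2.1}
$$
3. Take any $c_{k+1}\ge c_k$ if $k=0$ or
$$
\|\tau^{k+1}\|_\infty\le\theta\|\tau^k\|_\infty,\tag{2.2}
$$
and any $c_{k+1}\ge\rho c_k$ otherwise.

For $k\ge1$, the stationarity required in step 1 reads $f'(x^k)+(g'(x^k))^{\mathrm T}\mu^k=0$, that is,

$$
f'(x^k)=(G'(x^k))^{\mathrm T}\lambda_G^k+(H'(x^k))^{\mathrm T}\lambda_H^k,\tag{2.3}
$$

where $\lambda^k=(\lambda_G^k,\lambda_H^k)$ is defined by

$$
\lambda_G^k=\mu_G^k-\mu_0^kH(x^k),\qquad \lambda_H^k=\mu_H^k-\mu_0^kG(x^k).\tag{2.4}
$$

**LEMMA 2.1.** *For each component $g_j$ of $g$, the iterates of Algorithm 2.1 have the following properties.*

(a) *For all $k\ge1$, we have $\mu_j^kg_j(x^k)\ge\bar\mu_j^{k-1}g_j(x^k)$.*

(b) *If $x^k\to\bar x$ along an infinite index set $K$ and $g_j(\bar x)<0$, then $\mu_j^k\to0$ along $K$.*

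*Proof.* By (2.1) and $\bar\mu_j^{k-1}\ge0$, we have $\mu_j^k\ge\bar\mu_j^{k-1}$ when $g_j(x^k)\ge0$, and $\mu_j^k\le\bar\mu_j^{k-1}$ when $g_j(x^k)\le0$. This proves (a).

For (b), note that $\{c_k\}$ is nondecreasing. If it tends to $+\infty$, then (2.1) gives $\mu_j^k=0$ for large $k\in K$. If it is bounded, then (2.2) fails only finitely often, so $\min\{\mu_j^k,-g_j(x^k)\}=\tau_j^k\to0$. Along $K$, the second entry of this minimum has a positive limit, so the first tends to zero. ∎

## 3. Global convergence for MPCC

Given a feasible point $\bar x$ of (1.1), let

$$
I_G=\{i\mid G_i(\bar x)=0\},\qquad I_H=\{i\mid H_i(\bar x)=0\},\qquad I_0=I_G\cap I_H .
$$

By feasibility, $I_G\cup I_H=\{1,\dots,s\}$. Consider the following conditions on $\alpha\in\mathbb R$ and $\hat\lambda=(\hat\lambda_G,\hat\lambda_H)\in\mathbb R^s\times\mathbb R^s$:

$$
\alpha f'(\bar x)=(G'(\bar x))^{\mathrm T}\hat\lambda_G+(H'(\bar x))^{\mathrm T}\hat\lambda_H,\tag{3.1}
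$$

$$
\hat\lambda_{G,i}=0\quad\forall\, i\notin I_G,\qquad \hat\lambda_{H,i}=0\quad\forall\, i\notin I_H,\tag{3.2}
$$

$$
\hat\lambda_{G,i}\,\hat\lambda_{H,i}\ge0\quad\forall\, i\in I_0,\tag{3.3}
$$

$$
\hat\lambda_{G,i}\ge0,\quad \hat\lambda_{H,i}\ge0\quad\forall\, i\in I_0.\tag{3.4}
$$

The point $\bar x$ is *weakly stationary* if (3.1) and (3.2) hold with $\alpha=1$ and some $\hat\lambda$. It is *C-stationary* if this $\hat\lambda$ can be chosen to satisfy (3.3), and *strongly stationary* if it can be chosen to satisfy (3.4).

*MPCC-LICQ* is the linear independence of the gradients $G_i'(\bar x)$, $i\in I_G$, and $H_i'(\bar x)$, $i\in I_H$. Equivalently, (3.1) and (3.2) with $\alpha=0$ force $\hat\lambda=0$.

**THEOREM 3.1** (Izmailov, Solodov, and Uskov [8, Theorem 3.2]). *Let $f$, $G$, and $H$ be continuously differentiable on $\mathbb R^n$, and let $\{x^k\}$ be generated by Algorithm 2.1. Every accumulation point $\bar x$ of $\{x^k\}$ that is feasible in (1.1) and satisfies MPCC-LICQ is C-stationary.*

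*Such a point is strongly stationary if $\{\mu_0^k\}$ is bounded along some subsequence on which $x^k\to\bar x$. This is the case, in particular, when $\{c_k\}$ is bounded.*

*Proof.* Choose an infinite index set $K$ along which $x^k\to\bar x$. If possible, choose it so that $\{\mu_0^k\mid k\in K\}$ is bounded; by (2.1), this is automatic when $\{c_k\}$ is bounded. Put $r_k=1+\|\lambda^k\|$. After shrinking $K$, we have

$$
(1,\lambda^k)/r_k\to(\alpha,\hat\lambda),\qquad \alpha\ge0,\qquad \alpha+\|\hat\lambda\|=1 .
$$

Dividing (2.3) by $r_k$ and taking limits gives (3.1).

Interchanging $G_i$ with $H_i$, together with their multipliers, affects neither the method nor the assertions. We may therefore assume that $G(\bar x)=0$.

From now on, all limits are taken along $K$, and $k\in K$ is large. We write $G,H,\mu,\lambda,r,\bar\mu,c$ for $G(x^k),H(x^k),\mu^k,\lambda^k,r_k,\bar\mu^{k-1},c_{k-1}$. Thus $G\to0$, $\langle G,H\rangle\to0$, $r\ge1$, and $\bar\mu$ is bounded.

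*Step 1: the products $p_i=\mu_0G_iH_i$ are $o(r)$.* By (2.4) and Lemma 2.1(a), applied to the constraints $-G_i$ and $\langle G,H\rangle$,

$$
p_i=(\mu_{G,i}-\lambda_{G,i})G_i\le(\bar\mu_{G,i}-\lambda_{G,i})G_i,
\qquad
\sum_{j=1}^sp_j=\mu_0\langle G,H\rangle\ge\bar\mu_0\langle G,H\rangle .
$$

Both right-hand sides are $o(r)$. So each $p_i$ is bounded above by $o(r)$, and $p_i=\sum_jp_j-\sum_{j\ne i}p_j$ is also bounded below by $o(r)$. Hence

$$
p_i=o(r),\qquad i=1,\dots,s.\tag{3.5}
$$

*Step 2: condition (3.2).* Every index belongs to $I_G$. If $i\notin I_H$, then $H_i\to H_i(\bar x)>0$, and (2.4), Lemma 2.1(b), and (3.5) give

$$
\lambda_{H,i}=\mu_{H,i}-p_i/H_i=o(r).
$$

Thus $\hat\lambda_{H,i}=0$.

*Step 3: the signs.* We claim that, for $i\in I_0$,

$$
\hat\lambda_{H,i}<0\quad\Longrightarrow\quad \mu_0\to+\infty\ \text{ and }\ \hat\lambda_{G,i}\le0.\tag{3.6}
$$

Indeed, if $\hat\lambda_{H,i}<0$, then $\lambda_{H,i}\le-\varepsilon$ for some fixed $\varepsilon>0$. By (2.4), this means that

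$$
\mu_0G_i\ge\mu_{H,i}+\varepsilon\ge\varepsilon.\tag{3.7}
$$

Since $G_i\to0$ and $\mu_0\ge0$, it follows that $\mu_0\to+\infty$. Then (2.1) gives $c\langle G,H\rangle=\mu_0-\bar\mu_0\ge\mu_0/2$, so

$$
0<\mu_0/c\le2\langle G,H\rangle\to0.\tag{3.8}
$$

By (3.7) and (3.8), $cG_i\ge\varepsilon c/\mu_0\to+\infty$, and therefore $\mu_{G,i}=0$ by (2.1). Also, (2.1) and (3.7) give $-cH_i\le\mu_{H,i}\le\mu_0G_i$. Using (2.4), (3.8), and (3.5), we obtain

$$
\lambda_{G,i}=-\mu_0H_i\le\frac{\mu_0}{c}\,\mu_0G_i\le2\langle G,H\rangle\,\mu_0G_i=2G_i\sum_{j=1}^sp_j=o(r).
$$

This proves (3.6).

For $i\in I_0$, interchanging $G_i$ and $H_i$ preserves $G(\bar x)=0$, so (3.6) also holds with the subscripts $G$ and $H$ interchanged. The two implications yield (3.3). If $\mu_0$ is bounded, they yield (3.4).

Finally, if $\alpha=0$, then $\|\hat\lambda\|=1$, and (3.1), (3.2) contradict MPCC-LICQ. Hence $\alpha>0$, and $\hat\lambda/\alpha$ is the required multiplier. ∎

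**REMARK 3.1.** Only the last paragraph of the proof uses MPCC-LICQ. For C-stationarity it is therefore enough to assume that

$$
\text{conditions (3.1)–(3.3) with }\alpha=0\text{ force }\hat\lambda=0.\tag{3.9}
$$

This assumption is strictly weaker than MPCC-LICQ, as the example $s=1$, $G(x)=H(x)=x_1$, $\bar x=0$ shows. It fails in the counterexample [8, Example 3.3], where $G_1'(\bar x)=G_2'(\bar x)$.

For the assertion on strong stationarity, it is enough to assume (3.9) with (3.4) in place of (3.3). This is the dual form of the Mangasarian–Fromovitz condition for the relaxed nonlinear program associated with (1.1). We thus also obtain the extension stated without proof in [8, Remark 3.1].

**REMARK 3.2.** Equality (2.3) is used once, to obtain (3.1) in the limit. Theorem 3.1 therefore remains true if step 1 of Algorithm 2.1 only requires

$$
\left\|\frac{\partial L_{c_k}}{\partial x}(x^{k+1},\bar\mu^k)\right\|\le\varepsilon_k,\qquad \varepsilon_k\to0 .
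$$

**REMARK 3.3.** Suppose that (1.1) has further continuously differentiable equality and inequality constraints, penalized as in [8, Algorithm 2.1]. Add the norm of their multipliers to $r_k$. Lemma 2.1 and Steps 1–3 are unchanged, and (3.1) acquires the usual extra terms. The limiting multipliers of the new inequalities are nonnegative, and by Lemma 2.1(b) they vanish for those inactive at $\bar x$. The theorem follows for this problem, with MPCC-LICQ extended to include the gradients of the new equalities and of the new active inequalities.
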